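# A short proof of the law of the iterated logarithm for the Brier game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vovk showed that a forecaster whose square loss cannot be improved by an amount tending to infinity must obey the law of the iterated logarithm, with the best possible constant. His proof merges infinitely many tuned strategies by the Aggregating Algorithm. We prove the same theorem by expanding one explicit function to second order. No result about prediction with expert advice is needed, and there is no grid of time scales. The method also gives the strong law of large numbers in a few lines. The same expansion shows that the constant is optimal, without appeal to the classical law of the iterated logarithm or to Martin's determinacy theorem.

*Keywords:* Brier game; Law of the iterated logarithm; Potential functions

## 1. Introduction

Vovk [17] found that several limit theorems of probability survive when the assumption that the forecasts are true probabilities is replaced by the assumption that they are hard to beat. Think of a weather service that announces a number $\gamma_t\in[0,1]$ each day and is charged $(\omega_t-\gamma_t)^2$ once the outcome $\omega_t\in[0,1]$ is known. A competitor reads each forecast and publishes a corrected one. The principal result of [17], Theorem 5 there, provides a correction rule under which either the competitor's lead tends to infinity or

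$$\limsup_{T\to\infty}\frac{\left|\sum_{t=1}^T(\omega_t-\gamma_t)\right|}{\sqrt{T\ln\ln T}}\le\frac1{\sqrt2}. \tag{1}$$

Nothing is assumed about how the outcomes arise.

The proof in [17] cuts time into geometrically growing scales, tunes a constant correction and a prior weight to each scale, and merges the corrections by the Aggregating Algorithm. The constant in (1) comes from the sharp performance bound for that algorithm, which is quoted from [3, 16]. The algorithm is applied again to combine the two signs, to refine the grid, and to turn an unbounded lead into a lead that tends to infinity. We know of no other proof for the Brier game. For betting games with linear payoffs there are several proofs of iterated-logarithm bounds [1, 4, 10, 11, 14]. Like the method of Robbins [12], they too mix constant bets over infinitely many scales.

Our proof works instead with the function

$$\Phi_t(r)=\frac{1}{(\ln t)^{c}}\exp\frac{2r^2}{ct}, \tag{2}$$

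where $c>1$ and $r$ is a running total of the forecast errors. The inequality $\Phi_t(r)<1$ says exactly that $|r|$ is less than $c$ times the iterated-logarithm bound. While it holds, the competitor can earn a fixed multiple of every increment of $\Phi$, apart from summable errors. When $\Phi$ reaches 1, he keeps the profit and resets $r$ to zero. Infinitely many resets send his lead to infinity, and finitely many give (1) up to the factor $c$. An ordinary average with fixed weights removes that factor.

Thus both signs are treated at once, no correction has to be tuned to a time scale, and the lead tends to infinity without a separate argument. The whole proof of (1) is in Sections 5.1 and 5.3. It uses only Taylor's formula and the convexity of the square.

The closest earlier technique is that of McMahan and Orabona [8, Section 6.2]. In online linear optimization they use a potential proportional to $\exp(r^2/(2at))/\ln^2(t+1)$ and show that its one-step errors are summable; for related potentials see [2, 6]. Their condition on $a$ excludes the sharp constant, and their payoff has no quadratic cost. Summable errors in drift inequalities go back at least to Robbins and Siegmund [13], and putting profits aside is a standard device (cf. [14, Chapter 3]). What we add is the observation that resetting keeps (2) in a region where a second-order expansion suffices. There the expansion both pays the quadratic cost of the Brier game and gives the sharp constant.

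Sections 2–4 contain the definitions and statements, all of which are due to Vovk [17]. Section 5 contains the proofs. The other results of [17], such as the weak law and the theorem of agreement, are not treated here.

## 2. Main definitions

The *Brier game* has three players, each of whom sees all earlier moves. At trial $t=1,2,\dots$:

1. Expert announces $\gamma_t\in[0,1]$;
2. Learner announces $\gamma_t^{\mathrm L}\in[0,1]$;
3. Nature announces $\omega_t\in[0,1]$.

Write

$$x_t=\omega_t-\gamma_t,\qquad S_T=\sum_{t=1}^Tx_t,\qquad b_t=\gamma_t^{\mathrm L}-\gamma_t .$$

We call $b_t$ Learner's *correction*. His *gain* is Expert's total loss minus his own:

$$G_T=\sum_{t=1}^T\left((\omega_t-\gamma_t)^2-(\omega_t-\gamma_t^{\mathrm L})^2\right)=\sum_{t=1}^T\left(2b_tx_t-b_t^2\right).$$

**Definition 1.** Expert is *adequate* in a given play if $\liminf_{T\to\infty}G_T<\infty$.

A strategy *guarantees* a property if the property holds in every play in which that strategy is followed.

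## 3. Strong law of large numbers

The first statement is Theorem 2 of [17]. It follows from Theorem 3 below, but its direct proof shows the method in its simplest form.

**Theorem 2.** *Some strategy for Learner guarantees that $S_T/T\to0$ whenever Expert is adequate.*

## 4. Law of the iterated logarithm

Put $h_T=\sqrt{\tfrac12T\ln\ln T}$. The main theorem is Theorem 5 of [17]; its conclusion is (1).

**Theorem 3.** *Some strategy for Learner guarantees that, whenever Expert is adequate,*

$$\limsup_{T\to\infty}\frac{|S_T|}{h_T}\le1 .$$

The bound cannot be lowered on either side. This is Theorem 6 of [17].

**Theorem 4.** *Some joint strategy for Expert and Nature guarantees that Expert is adequate and*

$$\liminf_{T\to\infty}\frac{S_T}{h_T}=-1,\qquad\limsup_{T\to\infty}\frac{S_T}{h_T}=1 .$$

## 5. Proofs

### 5.1. Resetting

We start the clock at $t=8$ only because $\ln8>2$.

**Lemma 5.** *Let $\Phi_t:\mathbb R\to[0,\infty)$, $t\ge8$, be functions with $\Phi_t(0)\le\frac12$. Let $K>0$, and let $e_9,e_{10},\dots$ be non-negative numbers with finite sum $E$. Suppose that for every $t\ge9$, every $\gamma\in[0,1]$ and every $r$ with $\Phi_{t-1}(r)<1$ there is a real $b$ such that*

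$$\Phi_t(r+x)-\Phi_{t-1}(r)\le K(2bx-b^2)+e_t\qquad\text{for all }x\in[-\gamma,1-\gamma]. \tag{3}$$

*Then some strategy for Learner guarantees the following:*

(a) *$G_T\ge-(E+\frac12)/K$ for all $T$;*

(b) *if Expert is adequate, there is a number $d$ such that $\Phi_T(S_T-d)<1$ for all large $T$.*

**Proof.** Learner copies Expert for eight trials and sets $r_8=0$. At trial $t\ge9$ he takes the $b$ provided for $r=r_{t-1}$ and $\gamma=\gamma_t$, and announces the point of $[0,1]$ nearest to $\gamma_t+b$. Moving a prediction into $[0,1]$ in this way cannot increase its loss, so he gains at least $2bx_t-b^2$. He then sets

$$r_t=\begin{cases}r_{t-1}+x_t&\text{if }\Phi_t(r_{t-1}+x_t)<1,\\ 0&\text{otherwise (a reset).}\end{cases}$$

Thus $\Phi_t(r_t)<1$ at all times, and each reset lowers the value of $\Phi_t$ by at least $\frac12$. Let $N_T$ be the number of resets up to trial $T\ge8$. Summing (3) gives

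$$KG_T+E\ \ge\ \Phi_T(r_T)-\Phi_8(0)+\frac{N_T}2\ \ge\ \frac{N_T-1}2 .$$

This proves (a). If Expert is adequate, it also shows that the non-decreasing sequence $N_T$ is bounded. Then $S_T-r_T$ is eventually constant, which proves (b). □

### 5.2. Proof of Theorem 2

Let $a_t=t^{3/2}$. In Lemma 5 take $\Phi_t(r)=r^2/a_t$ and $b=r/a_t$. (Bets proportional to the accumulated error were used by Kumon and Takemura [5] in a game with linear payoffs.) Since $a_t-a_{t-1}\ge1$, we have $r^2/a_{t-1}-r^2/a_t\ge b^2$, and so

$$\frac{(r+x)^2}{a_t}-\frac{r^2}{a_{t-1}}\le2bx-b^2+\frac1{a_t}\qquad\text{for }|x|\le1 .$$

This is (3) with $K=1$ and $e_t=t^{-3/2}$. If Expert is adequate, then $|S_T-d|<T^{3/4}$ for some $d$ and all large $T$. □

### 5.3. Proof of Theorem 3

From now on $\Phi_t$ is the function (2), with $c\in[1,2]$. Note that $\Phi_t(0)\le\frac12$ for $t\ge8$, and that

$$\Phi_t(r)<1\iff|r|<c\,h_t . \tag{4}$$

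All constants implied by $O(\cdot)$ below are absolute.

*The expansion.* Let $t\ge9$, $|x|\le1$ and $\varphi=\Phi_{t-1}(r)<1$. Put

$$\lambda=\frac{4r}{ct},\qquad\rho_t=c\,\bigl(\ln\ln t-\ln\ln(t-1)\bigr).$$

By (4), $|\lambda|<4h_t/t=O(t^{-2/5})$. Also $0\le\rho_t=O(1/(t\ln t))$. Directly from (2), $\Phi_t(r+x)=\varphi e^u$, where

$$u=\lambda x-\frac{c\lambda^2}8\cdot\frac t{t-1}+\frac{2x^2}{ct}-\rho_t .$$

Since $u=\lambda x+O(t^{-4/5})$, Taylor's formula gives $e^u=1+u+\frac12\lambda^2x^2+O(t^{-6/5})$. Hence

$$\Phi_t(r+x)-\varphi=\varphi\left[\lambda x+\frac{\lambda^2}2\left(x^2-\frac c4\right)+\frac{2x^2}{ct}-\rho_t+O(t^{-6/5})\right]. \tag{5}$$

*A fixed $c>1$.* We verify (3). For $x\in[-\gamma,1-\gamma]$ we have $(x+\gamma-\frac12)^2\le\frac14$, and therefore

$$x^2\le\tfrac14+(1-2\gamma)x .$$

Put $\kappa=(c-1)/16$ and $\beta=\lambda+\lambda^2(\frac12-\gamma)$. By the last inequality, the first two terms in the bracket of (5) add up to at most $\beta x-2\kappa\lambda^2$. Since $\beta^2=\lambda^2+O(t^{-6/5})$, we obtain

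$$\Phi_t(r+x)-\varphi\le\varphi\left(\beta x-\kappa\beta^2\right)+\varphi\left(\frac2t-\kappa\lambda^2\right)+O(t^{-6/5}). \tag{6}$$

The first term on the right is covered by the correction $b=2\kappa\varphi\beta$, which does not depend on $x$. Indeed, as $\varphi<1$,

$$\frac{2bx-b^2}{4\kappa}=\varphi\beta x-\kappa\varphi^2\beta^2\ge\varphi\left(\beta x-\kappa\beta^2\right).$$

The second term is positive only if $t\lambda^2<2/\kappa$. In that case the exponent in $\varphi$ is

$$\frac{2r^2}{c(t-1)}=\frac{ct}{8(t-1)}\,t\lambda^2<\frac1\kappa ,$$

so $\varphi\le e^{1/\kappa}(\ln(t-1))^{-c}$. Consequently (3) holds with

$$K=\frac1{4\kappa},\qquad e_t=\frac{2e^{1/\kappa}}{t\,(\ln(t-1))^c}+At^{-6/5},$$

where $A>0$ is an absolute constant. These errors are summable because $c>1$. By Lemma 5 and (4), Learner has a strategy whose gain is bounded below by a constant and which guarantees

$$\liminf_{T\to\infty}G_T<\infty\ \Longrightarrow\ \limsup_{T\to\infty}\frac{|S_T|}{h_T}\le c . \tag{7}$$

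*Letting $c\to1$.* For $j=1,2,\dots$, let $b^{(j)}_t$ and $G^{(j)}_T$ be the corrections and the gain of this strategy with $c=1+1/j$. They depend only on the moves of Expert and Nature. Choose constants $C_j\ge1$ such that always $G_T^{(j)}\ge-C_j$, and put $\alpha_j=2^{-j}/C_j$.

Learner uses the correction $\sum_j\alpha_jb_t^{(j)}$. This is a legal move, since $\sum_j\alpha_j\le1$ makes his prediction a convex combination of points of $[0,1]$. The function $b\mapsto2bx-b^2$ is concave and vanishes at 0, so for every $k$

$$G_T\ge\sum_j\alpha_jG_T^{(j)}\ge\alpha_kG_T^{(k)}-1 .$$

If Expert is adequate, then $\liminf_TG_T^{(k)}<\infty$ for every $k$. By (7), $\limsup_T|S_T|/h_T\le1+1/k$ for every $k$. □

**Remark 6.** Multiplying all $\alpha_j$ by $\varepsilon\in(0,1]$ preserves the conclusion and gives $G_T\ge-\varepsilon$ for all $T$. This is the strengthening described in Remark 3 of [17].

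### 5.4. Proof of Theorem 4

This subsection is not needed for Theorems 2 and 3. We use (5) with $c=1$, the value at which the series $\sum1/(t(\ln t)^c)$ ceases to converge. Expert always announces $\frac12$, and Nature always chooses 0 or 1.

*Random outcomes.* First let the $\omega_t$ be independent fair bits, and put $Y_t=\Phi_t(S_t)$. Average (5) over $x=\pm\frac12$. For all $t$ beyond some absolute $n_0\ge8$, on the event $Y_{t-1}<1$,

$$\mathbf E(Y_t-Y_{t-1}\mid\omega_1,\dots,\omega_{t-1})=Y_{t-1}\left[\frac1{2t}-\rho_t+O(t^{-6/5})\right]\ge\frac1{4t\ln t}.$$

Here we used $Y_{t-1}\ge1/\ln t$.

Fix $n\ge n_0$, and let $\tau$ be the first $t\ge n$ with $Y_t\ge1$. By (5), a step of $Y$ from a value below 1 is $O(1)$. So for $T>n$ the difference $Y_{\min(T,\tau)}-Y_n$ is at most an absolute constant $B$. Taking expectations gives

$$B\ge\sum_{t=n+1}^T\frac{\mathbf P(\tau\ge t)}{4t\ln t}\ge\mathbf P(\tau=\infty)\sum_{t=n+1}^T\frac1{4t\ln t}.$$

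The series diverges, so $\tau<\infty$ almost surely. As $n$ is arbitrary, (4) shows that almost surely $|S_T|\ge h_T$ infinitely often.

The events $\limsup S_T/h_T\ge1$ and $\liminf S_T/h_T\le-1$ therefore have a union of probability 1, and by symmetry they are equally likely. By Kolmogorov's zero–one law, each has probability 1. Let $Z\subseteq\{0,1\}^\infty$ be the null set on which at least one of them fails.

*Deterministic outcomes.* We combine Ville's martingale [15] with the idea of playing against an additional, fictitious opponent, which Miyabe and Takemura [9] use to avoid Martin's theorem [7]. Choose open sets $U_k\supseteq Z$ with $\mathbf P(U_k)\le2^{-k}$, and put

$$M_T=\sum_{k\ge1}\mathbf P(U_k\mid\omega_1,\dots,\omega_T).$$

Then $M_0\le1$, and $M_{T-1}$ is the mean of the two possible values of $M_T$. Since the $U_k$ are open, $M_T\to\infty$ on $Z$.

Let $G_T$ be Learner's actual gain, and let $G_T^*$ be the gain that the strategy of Theorem 3 would have had against the same moves of Expert and Nature. For any correction $b$, the mean of $\exp(2(2bx-b^2))$ over $x=\pm\frac12$ is $e^{-2b^2}\cosh2b\le1$. Having seen Learner's move, Nature can therefore choose $\omega_T\in\{0,1\}$ so that

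$$e^{2G_T}+e^{2G_T^*}+M_T$$

does not increase. All three terms then stay at most 3. The bound on the first makes Expert adequate. The bound on the second gives $\limsup|S_T|/h_T\le1$, by Theorem 3. The bound on the third keeps the outcome sequence outside $Z$. Together these give the theorem. □

## 6. Further research

Lemma 5 makes little use of the form of the loss function. In (6), what matters is that a small correction has a linear benefit and a quadratic cost. It would be interesting to find the sharp iterated-logarithm bound for other smooth proper loss functions in this way. Another question is whether a closed-form potential can replace the final average over $c$ without lengthening the proof.
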